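# An algebraic characterisation of Eve-positionality for intersections of a $\Delta^0_2$ set with countably many $\omega$-regular languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterise Eve-positionality by three conditions on words, for every language that is the intersection of a $\Delta^0_2$ set with countably many $\omega$-regular languages. Alphabets and arenas may be infinite.

A language is Eve-positional if, in each game with this objective, one memoryless strategy wins from Eve's whole winning region. Colcombet and Idir characterised the $\omega$-regular languages of this kind by three local preference properties. Our conditions extend theirs to infinite sequences of words, and are equivalent to theirs in the $\omega$-regular case.

The theorem gives a 1-to-2 player lift for the whole class. Its proof does not use the $\omega$-regular lift of Casares and Ohlmann. We also show that the characterisation fails for $\Sigma^0_2$ sets, for $\Pi^0_2$ sets, and for unions of two languages of the class.

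## 1 Introduction

### Context

In a game on a graph, Eve and Adam build an infinite path, and Eve wins if its sequence of labels belongs to a given language $L$. Her winning strategies model controllers for the specification $L$, so one wants to know when they can be kept simple.

**Eve-positionality.** The language $L$ is *Eve-positional* if, in every such game, Eve has a single strategy that looks only at the current vertex and wins wherever she can win. Colcombet and Idir [7] proved that an $\omega$-regular language $L\subseteq C^\omega$ is Eve-positional exactly when it has the following *local preference properties*, for all $u,u'\in C^*$, $v,v'\in C^+$ and $w,w'\in C^\omega$:

1. if $uw\in L$ and $u'w'\in L$, then $uw'\in L$ or $u'w\in L$;
2. if $uvw\in L$, then $uv^\omega\in L$ or $uw\in L$;
3. if $u(vv')^\omega\in L$, then $uv^\omega\in L$ or $uv'^\omega\in L$.

**Tame languages.** Many specifications are not $\omega$-regular, because they refer to an unbounded counter or stack, or because they impose infinitely many requirements. We call $L$ *tame* if
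$$L=D\cap\bigcap_{n\in\mathbb N}K_n,$$
where $D$ is in the Borel class $\Delta^0_2$ and every $K_n$ is $\omega$-regular. The class contains all $\omega$-regular languages and all Boolean combinations of arbitrary safety and reachability objectives. It also contains energy-parity objectives with a fixed initial credit, and Streett conditions with countably many pairs.

### Contribution

Our main result extends the characterisation to all tame languages.

**Theorem 1.** *For a tame language $L\subseteq C^\omega$ over any alphabet, the following are equivalent.*

- *(i) $L$ is Eve-positional over all arenas.*
- *(ii) $L$ is Eve-positional over countable Eve-only arenas.*
- *(iii) For all $u\in C^*$ and all sequences $u_i\in C^*$, $v_i\in C^+$, $w_i\in C^\omega$ indexed by $\mathbb N$:*
  - ***(P1)** if $u_iw_i\in L$ for all $i$, then there is $j$ such that $u_iw_j\in L$ for all $i$;*
  - ***(P2)** if $u_iv_iw_i\in L$ for all $i$, then $u_0v_0v_1v_2\cdots\in L$, or $u_{i+1}w_i\in L$ for some $i$;*
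  - ***(P3)** if $uv_0v_1v_2\cdots\in L$, then $uv_i^\omega\in L$ for some $i$.*

Constant or alternating sequences turn (P1)–(P3) into the local preference properties. On a smaller class, still not contained in the $\omega$-regular languages, those properties need only be supplemented by a chain condition.

**Corollary 2.** *Let $L$ be the intersection of a closed set and an $\omega$-regular language. Then $L$ is Eve-positional if and only if it has the local preference properties and no infinite strictly decreasing sequence of residuals.*

An $\omega$-regular language has finitely many residuals, so this contains the theorem of [7]. The proof in [7] goes through the 1-to-2 player lift of Casares and Ohlmann [4]. Ours uses only textbook facts. Since [7] derives the local preference properties from finite Eve-only arenas, we also get a short new proof of that lift.

Two further results delimit Theorem 1. With one more condition, the one-player case can be settled for every language.

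**Theorem 3.** *An arbitrary language $L\subseteq C^\omega$ is Eve-positional over Eve-only arenas if and only if it satisfies (P1)–(P3) and, for all sequences $u_i,v_i\in C^+$:*

- ***(P4)** if $u_0v_0u_1v_1\cdots\in L$, then $u_0u_1\cdots\in L$, or $u_0\cdots u_iv_i^\omega\in L$ for some $i$.*

**Theorem 4.** *Each class below contains a language over a finite alphabet that satisfies (P1)–(P4) and is not Eve-positional:*

- *(a) the countable unions of closed $\omega$-regular languages, which are $\Sigma^0_2$;*
- *(b) the $\Pi^0_2$ sets;*
- *(c) the languages $O\cup(D\cap K)$ with $O$ open, $D$ closed and $K$ $\omega$-regular.*

So in Theorem 1 one cannot raise $\Delta^0_2$ to $\Sigma^0_2$ or $\Pi^0_2$, replace the countable intersection by a union, or close the class under finite unions.

### Related works

**Conditions on words.** Newman and Plummer [13] found a characterisation close to that of [7] independently, and adapted it to state-labelled arenas. Their result is also for $\omega$-regular languages and also uses [4]. Earlier work treated safety objectives [6] and deterministic Büchi automata [2].

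Outside the $\omega$-regular class, the closest results are in [4, Section 8], where positionality is characterised, with a lift, for closed sets and for open sets. The conditions there are that the residuals be well-ordered and, for open sets, *reset-stable*. Our (P1) and (P2) express these two conditions in terms of words, and Theorem 1 covers both classes. Infinite products of cycles, as in (P3), were used by Colcombet and Niwiński [8]. Over a finite alphabet, the countable intersections of $\omega$-regular languages are the closed sets of the Büchi topology [3].

**Graphs and automata.** Other characterisations ask for a universal graph, assuming a neutral letter [14], or for a suitable infinite automaton, within $\Sigma^0_2$ [15] or its Boolean closure [5]. They do not give a 1-to-2 player lift. Such a lift is known to fail for general objectives; see [9] and [4, Proposition 8.15]. Our example for Theorem 4(b) is a variant of the one of Gimbert and Kelmendi [9].

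### Structure of the paper

Section 2 fixes the definitions. Section 3 proves Theorem 1 and Corollary 2. Section 4 proves Theorems 3 and 4.

## 2 General definitions

### 2.1 Words and languages

An *alphabet* $C$ is a non-empty set, possibly infinite. The sets $uC^\omega$ generate a completely metrisable topology on $C^\omega$. A set is $\Sigma^0_2$ if it is a countable union of closed sets, $\Pi^0_2$ if its complement is $\Sigma^0_2$, and $\Delta^0_2$ if it is both. Open sets and closed sets are $\Delta^0_2$.

For $q\subseteq C^\omega$ and $u\in C^*$, let $q\cdot u=\{w\mid uw\in q\}$. This operation is monotone in $q$. The sets $L\cdot u$ are the *residuals* of $L$.

A language is *$\omega$-regular* if it is accepted by a deterministic parity automaton with finitely many states and priorities. Priorities are placed on transitions, and a run accepts if the greatest priority seen infinitely often is even.

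Finitely many such automata distinguish only finitely many classes of letters, so the standard facts [16] hold over every alphabet. Besides the usual closure properties, we use the following ones. An $\omega$-regular language $K$ has finitely many residuals, and it contains an ultimately periodic word if it is non-empty. It is also *recognised* by a morphism $\varphi$ from $C^+$ to a finite semigroup: whether $x_0x_1\cdots\in K$ depends only on the sequence $(\varphi(x_i))_i$.

**Fact 5.** *Let $K$ be $\omega$-regular, let $w\in K$, and let $I\subseteq\mathbb N$ be infinite. There are $i<j$ in $I$ such that $w[0,i)\,(w[i,j))^\omega\in K$.*

Indeed, choose $i$ and $j$ so that the run on $w$ has the same state at both positions, and the greatest priority between them is the greatest one seen infinitely often.

### 2.2 Graphs and morphisms

Graphs are directed, of any cardinality, and may have parallel edges. Paths are words over the edges. A *cycle* is a non-empty finite path that returns to its first vertex. A *morphism* maps vertices to vertices and edges to edges, preserving sources and targets. When a morphism to a graph $R$ is given, the image of a vertex is its *type* and the image of a path is its *label*.

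A *tail condition* $(R,W)$ is a graph $R$ with a set $W$ of infinite paths, such that $e\pi\in W\iff\pi\in W$ for every infinite path $e\pi$. Infinite paths are *winning* if they are in $W$, and *losing* otherwise. A cycle $v$ is winning or losing as $v^\omega$ is. Rotating a cycle does not change its status. For a subgraph $H$, we write $(H,W)$ for the restriction to the paths of $H$.

The condition is *multiplicative* if the product of two losing cycles at the same vertex is always losing. It is *$\omega$-multiplicative* if every infinite product of losing cycles at the same vertex is losing. The second property implies the first.

### 2.3 Games and strategies

An *arena* is a graph whose vertices are divided between Eve and Adam, in which every vertex of Eve has an outgoing edge. It is *Eve-only* if Adam has no vertex. A *play* is a maximal path. A *strategy* picks an outgoing edge after each finite path ending in a vertex of Eve. It is *positional* if the choice depends on that vertex only.

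An *$R$-arena* is an arena with a morphism to $R$. Given a set $q$ of infinite paths of $R$, a strategy *ensures $q$ from $x$* if all infinite plays from $x$ consistent with it have their label in $q$. Thus a play ending in a sink of Adam counts as won by Eve.

Arenas labelled by $C$ correspond to the graph $R$ with one vertex and one loop per letter. A language $L$ is *Eve-positional* over a class of such arenas if, in each of them, one positional strategy ensures $L$ from every vertex from which some strategy does. By default the class consists of all arenas. Sinks are only a convenience for the proofs. The arenas used for necessity and for the counterexamples have none, so all results also hold when sinks are forbidden.

For a tail condition $(R,W)$, an $R$-arena is *won everywhere* if Eve can ensure $W$ from each vertex. We call $(R,W)$ *positional* if every such arena has one positional strategy ensuring $W$ from all vertices.

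**Remark 6.** As in [4], we use uniform positionality, and we read the theorem of [7] in this sense. The distinction matters when a prefix is empty. Over $\{a,b,c\}$, consider the words that start with $c$, or that start with $a$ and contain infinitely many $a$'s. From each winning vertex separately, Eve wins positionally by changing a Büchi strategy at that vertex only. Yet the first local preference property fails for $u=\varepsilon$, $w=c^\omega$, $u'=a$ and $w'=ba^\omega$.

## 3 Characterisation of Eve-positional tame languages

This section proves Theorem 1. We first show how the theorem is used.

**Example 7.** Over $\{a,b,c\}$, let $K_n$ say: "if there are exactly $n$ occurrences of $c$, then the factor $a^{n+1}$ occurs finitely often". The language $L=\bigcap_nK_n$ is tame. On $\{a,c\}^\omega$ it says "infinitely many $c$", and on $\{a,b\}^\omega$ it says "finitely many $a$". Hence it is neither $\Sigma^0_2$ nor $\Pi^0_2$.

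The residual $L\cdot u$ depends only on the number of $c$'s in $u$, and increases strictly with it. So $L$ is not $\omega$-regular. For (P1), take a word $u_j$ with the fewest $c$'s.

For (P2), suppose that $u_iv_iw_i\in L$ and $u_{i+1}w_i\notin L$ for all $i$. Then $u_{i+1}$ has fewer $c$'s than $u_iv_i$. Therefore infinitely many $v_i$ contain $c$, and $u_0v_0v_1\cdots\in L$.

For (P3), we are done if some $v_i$ contains $c$. Otherwise, let $n$ be the number of $c$'s in $u$. Infinitely many $v_i$ contain $b$. For these, let $p_i$ and $s_i$ be the lengths of the initial and final blocks of $a$'s. There are arbitrarily large consecutive such indices $i<j$ with $p_i\le p_j$. For large enough $i$, the word $v_i$ avoids $a^{n+1}$ and $s_i+p_i\le s_i+p_j\le n$. Hence $uv_i^\omega\in L$.

By Theorem 1, $L$ is Eve-positional.

### 3.1 Necessity

**Lemma 8.** *Every language that is Eve-positional over countable Eve-only arenas satisfies (P1)–(P3).*

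*Proof.* All paths added below use fresh intermediate vertices, and all vertices belong to Eve. An *entry* into $h$ is a path ending in $h$. If its label is empty, it starts at $h$ itself.

For (P1), give a vertex $h$ entries labelled $u_i$ and outgoing infinite paths labelled $w_i$. Eve wins from the start of each entry. A positional strategy winning from all of them selects one $w_j$.

For (P2), take vertices $h_0,h_1,\dots$. For each $i$, add an entry $u_i$ into $h_i$, a path $v_i$ from $h_i$ to $h_{i+1}$, and an infinite path $w_i$ leaving $h_{i+1}$. Some positional strategy wins from the start of every entry. If it selects some $w_i$, then $u_{i+1}w_i\in L$. Otherwise $u_0v_0v_1\cdots\in L$.

For (P3), give a vertex an entry $u$ and a loop $v_i$ for each $i$. A positional winning strategy selects one loop. ∎

### 3.2 Tail conditions and residuals

The first tool is a standard argument for prefix-independent objectives; see [11].

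**Lemma 9.** *Let $(R,W)$ be a tail condition. Suppose that every non-empty $R$-arena won everywhere has a positional strategy ensuring $W$ from at least one vertex. Then $(R,W)$ is positional. In particular, $(R,\emptyset)$ is positional.*

*Proof.* Let $G$ be won everywhere, and let $Y$ be the set of vertices from which some positional strategy wins. Well-order the positional strategies, and let $\sigma_y$ be the least one winning from $y\in Y$. Put $\sigma(y)=\sigma_y(y)$ at Eve's vertices in $Y$.

If an edge from $y\in Y$ to $y'$ is consistent with $\sigma$, then $\sigma_y$ wins from $y'$. So $y'\in Y$ and $\sigma_{y'}\le\sigma_y$. An infinite play from $Y$ consistent with $\sigma$ therefore eventually follows one $\sigma_y$ from $y$. Hence $\sigma$ wins from all of $Y$ and never leaves it.

Suppose that the complement $Z$ of $Y$ is non-empty. No vertex of Eve in $Z$ has an edge to $Y$, since it would then be in $Y$. So $Z$ induces an arena won everywhere. In that arena some positional strategy wins from some $z$. Together with $\sigma$, it wins from $z$ in $G$, a contradiction.

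If $W=\emptyset$, a non-empty arena won everywhere contains a sink, and every strategy wins from a sink. ∎

**Lemma 10.** *Let $(R,W)$ be a tail condition, and let $(H_i)$ be a family of vertex-disjoint subgraphs of $R$. Suppose that every losing path uses edges outside the $H_i$ only finitely often. If every $(H_i,W)$ is positional, so is $(R,W)$.*

*Proof.* Let $G$ be won everywhere. Call an edge of $G$ *outer* if its label lies in no $H_i$. At each vertex of Eve with an outgoing outer edge, fix one such edge and turn the vertex into a sink of Adam. Then delete all outer edges.

The vertices with type in $H_i$ now form an $H_i$-arena $G_i$. It is won everywhere, since the remaining vertices of Eve have kept all their edges. Combine positional winning strategies of the $G_i$ with the fixed outer edges. A consistent infinite play either uses outer edges infinitely often, or is eventually a winning play of one $G_i$. It is winning in both cases. ∎

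Consider the subgraph formed by all losing cycles of a tail condition. Its strongly connected components are the *losing components*. They are vertex-disjoint, and each losing cycle lies in one of them.

**Lemma 11.** *In a multiplicative condition, every non-empty finite path of a losing component $H$ is a prefix of a losing cycle of $H$.*

*Proof.* For a single edge, rotate a losing cycle through it. For a path $ue$, take losing cycles $uy$ and $ez$ by induction. Then $ez$ and $yu$ are losing cycles at the same vertex. So $ezyu$ is losing, and so is its rotation $uezy$. ∎

A *residual family* $Q$ over a graph $B$ assigns to each vertex $b$ a collection $Q_b$ of sets of infinite paths from $b$. We require that $q\cdot e\in Q_{b'}$ whenever $q\in Q_b$ and $e$ is an edge from $b$ to $b'$.

The *residual graph* $R_Q$ has the disjoint union of the $Q_b$ as its vertices, and has the edges $q\xrightarrow{e}q\cdot e$. An infinite path from $q$ belongs to $W_Q$ if its projection to $B$ belongs to $q$. Then $(R_Q,W_Q)$ is a tail condition.

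We call $Q$ *well-ordered* if each $Q_b$ is well-ordered by inclusion. Following [4], we call it *reset-stable* if
$$\bigl(\forall i\quad q_i\cdot v_i\supsetneq q_{i+1}\bigr)\implies v_0v_1\cdots\in q_0 .$$
Here $v_0v_1\cdots$ is any infinite path of $B$ cut into non-empty pieces, and $q_i$ is a member of $Q$ at the source of $v_i$. By monotonicity, the premise implies
$$q_i\cdot v_i\cdots v_{j-1}\supsetneq q_j\qquad\text{for all }i<j. \tag{†}$$

The next lemma assigns to each vertex the least residual that Eve can ensure from it, an idea used for safety games in [6].

**Lemma 12.** *Let $Q$ be a well-ordered, reset-stable residual family over $B$, with $(R_Q,W_Q)$ positional. Every $B$-arena has one positional strategy that ensures $q$ from $x$ whenever $x$ has type $b$, $q\in Q_b$, and Eve can ensure $q$ from $x$.*

*Proof.* Let $X$ be the set of vertices from which Eve can ensure a member of $Q$ of the matching type, and let $\rho(x)$ be the least such member. An edge $x\xrightarrow{e}y$ inside $X$ is *tight* if $\rho(x)\cdot e=\rho(y)$, and *strict* if $\rho(x)\cdot e\supsetneq\rho(y)$.

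Suppose that a strategy ensures $\rho(x)$ from $x$ and allows $x\xrightarrow{e}y$ as a first move. Its continuation ensures $\rho(x)\cdot e$ from $y$, so the edge is tight or strict. This applies to all edges leaving a vertex of Adam in $X$, and to at least one edge leaving each vertex of Eve in $X$.

At each vertex of Eve with an outgoing strict edge, fix one such edge and turn the vertex into a sink of Adam. Keep only the vertices in $X$ and the tight edges. Through $\rho$, the result is an $R_Q$-arena $G'$.

This arena is won everywhere. From $x$, Eve follows a strategy ensuring $\rho(x)$. After a tight path to $y$, its continuation ensures $\rho(y)$. If $y$ still belongs to Eve, her next move is therefore tight. All infinite plays obtained in this way have their $B$-label in $\rho(x)$.

Take a positional strategy winning everywhere in $G'$, add the fixed strict edges, and extend it arbitrarily outside $X$. A consistent infinite play from $x\in X$ uses only tight and strict edges. There are two cases.

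- It uses infinitely many strict edges. Cut it after each of them. Reset-stability puts its label in $\rho(x)$.
- After a prefix with label $u$ ending in $y$, it is a winning play of $G'$. The rest of its label lies in $\rho(y)\subseteq\rho(x)\cdot u$, so the whole label lies in $\rho(x)$.

The strategy thus ensures $\rho(x)$ from $x$, which suffices by minimality of $\rho(x)$. ∎

The residuals of a language $L$ form a residual family over the one-vertex graph. We write $(R_L,W_L)$ for its tail condition.

**Lemma 13.** *Property (P1) implies that the residuals of $L$ are well-ordered, and conversely. If they are well-ordered, (P2) is equivalent to reset-stability. Property (P3) implies that $(R_L,W_L)$ is $\omega$-multiplicative.*

*Proof.* Property (P1) gives the first local preference property, which says that any two residuals are comparable. If $L\cdot u_0\supsetneq L\cdot u_1\supsetneq\cdots$, then words $w_i\in(L\cdot u_i)\setminus(L\cdot u_{i+1})$ violate (P1). Conversely, in a well-order one can choose $j$ with $L\cdot u_j$ least.

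Put $q_i=L\cdot u_i$. Property (P2) says that $v_0v_1\cdots\in q_0$ whenever each set $(q_i\cdot v_i)\setminus q_{i+1}$ contains a word $w_i$. For totally ordered residuals, this is reset-stability.

The last statement is the contrapositive of (P3), applied to cycles at $L\cdot u$. ∎

### 3.3 Regular tail conditions

**Proposition 14.** *Let $(R,W)$ be a multiplicative tail condition with finitely many vertices, where $W$ is $\omega$-regular over the edges of $R$. Then $(R,W)$ is positional.*

The proof is an induction on priorities, as in [4]. The maximal components below play the role of the safe centralisation of [1], which is also used in [4]. The synchronising word is found by the classical argument for irreducible sofic shifts [12, Section 3.3].

*Proof.* A *cover* of $(R,W)$ is a graph $A$ with finitely many vertices, called states, finitely many priorities on its edges, and a morphism to $R$, such that:

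- every vertex of $R$ is the type of a state;
- every edge leaving the type of a state $p$ is the label of exactly one edge leaving $p$;
- an infinite path of $A$ is accepting if and only if its label is in $W$.

A path of $R$ thus has a unique *lift* from each state of the right type. To obtain a cover, take the product of $R$ with a deterministic automaton for $W$. Keep the part reachable from the pairs formed by a vertex and the initial state. The third item holds because $W$ is a tail condition.

We may assume that $R$ and $A$ have finitely many edges. Indeed, identify parallel edges of $R$ whose lifts have the same target and priority from every state. This preserves the status of all paths and cycles.

We argue by induction on the number of priorities in a cover. If there are none, $R$ has no edges and Lemma 9 applies.

**Step 1: the greatest priority can be assumed odd.** Suppose that a losing path takes an edge $e$ infinitely often. Apply Fact 5 to the complement of $W$, cutting just before the occurrences of $e$. This gives a losing cycle through $e$. By Lemma 10, we may therefore assume that $R$ is a single losing component.

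Restrict $A$ accordingly, and replace it by a strongly connected component that no edge leaves. This is still a cover, because $R$ is strongly connected. Let $m$ be its greatest priority.

Fix a vertex $r$ of $R$. There is a finite path from $r$ all of whose lifts see $m$. To build it, treat the states of type $r$ in turn, each time extending the path so that the lift from that state sees $m$. By Lemma 11, the path extends to a losing cycle $v$. A lift of $v^\omega$ sees $m$ infinitely often and is rejecting. Hence $m$ is odd.

**Step 2: maximal even components give positional strategies.** An *even component* is any strongly connected subgraph $S$ of $A$, with at least one edge, whose greatest priority is even. Let $F(S)$ be the set of labels of its non-empty finite paths. Call $S$ *maximal* if no even component $S'$ has $F(S)\subsetneq F(S')$.

Fix a maximal $S$. For a state $p$ of $S$ and for $x\in F(S)$, define:

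- $F_p$, the set of labels of non-empty finite paths of $S$ from $p$;
- $W_p$, the set of labels of accepting infinite paths of $S$ from $p$;
- $\operatorname{End}(x)$, the set of last states of the paths of $S$ labelled $x$.

The set $W_p$ consists of the members of $W$ whose non-empty prefixes all lie in $F_p$. Each member of $F_p$ extends to a member of $W_p$. Hence $W_p\subseteq W_{p'}$ if and only if $F_p\subseteq F_{p'}$.

*Claim. Let $p,p'$ be states of $S$ of the same type, with $W_p\not\subseteq W_{p'}$. Then some path of $S$ from $p$ to $p'$ is labelled by a losing cycle, and every path of $S$ from $p'$ to $p$ is labelled by a winning cycle.*

To prove this, choose $x\in F(S)$ minimising the number of distinct sets $F_s$ for $s\in\operatorname{End}(x)$. If $z\in F_s$, the corresponding set at the state reached from $s$ by $z$ depends only on $F_s$ and $z$. So extending $x$ within $F(S)$ cannot increase the number. Appending a path that belongs to some of these sets but not all would decrease it. The number is therefore one.

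By strong connectivity, extend $x$ so that $p'\in\operatorname{End}(x)$. Then $F_s=F_{p'}$ for all $s\in\operatorname{End}(x)$. Choose $y\in F_p\setminus F_{p'}$. We have $xy\notin F(S)$.

Again by strong connectivity, $S$ has a path from $p$ to $p'$ that sees the greatest priority of $S$ and whose label $v$ has these properties:

- $v$ begins with $y$ and ends with $x$;
- for each of the finitely many even components $S'$ with $F(S)\not\subseteq F(S')$, some factor of $v$ lies in $F(S)\setminus F(S')$.

Suppose that the cycle $v$ is winning. The edges taken infinitely often by a lift of $v^\omega$ form an even component $S'$ with $vv\in F(S')$. The second property forces $F(S)\subseteq F(S')$, and maximality gives equality. But $vv$ contains $xy\notin F(S)$. So $v$ is losing.

Now let $v'$ label a path of $S$ from $p'$ to $p$. Then $vv'$ labels a cycle of $S$ that sees its greatest priority, so $vv'$ is winning. By multiplicativity, $v'$ is winning. This proves the claim.

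Let $Q_r$ consist of $\emptyset$ and the sets $W_p$ for the states $p$ of $S$ of type $r$. If $S$ has an edge $p\xrightarrow{e}p'$, then $W_p\cdot e=W_{p'}$. Otherwise $W_p\cdot e=\emptyset$. So $Q$ is a residual family over $R$. We check the three hypotheses of Lemma 12.

*The family is well-ordered.* It is finite. If $W_p$ and $W_{p'}$ were incomparable members of one $Q_r$, applying the claim in both directions would give a cycle that is both losing and winning.

*The family is reset-stable.* Suppose that $q_i\cdot v_i\supsetneq q_{i+1}$ for all $i$, and put $\pi=v_0v_1\cdots$. All $q_i$ are non-empty. Write $q_0=W_{p_0}$. By (†), all non-empty prefixes of $\pi$ lie in $F_{p_0}$, so it suffices to show that $\pi\in W$.

Suppose not. Some value $W_p$ is taken by infinitely many $q_i$. Fact 5 gives $i<j$ with $q_i=q_j=W_p$ such that $v=v_i\cdots v_{j-1}$ is a losing cycle. By (†), $v$ labels a path of $S$ from $p$ to a state $p'$ with $W_{p'}\supsetneq W_p$. The claim, with $p$ and $p'$ exchanged, says that $v$ is winning. This is a contradiction.

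*The condition $(R_Q,W_Q)$ is positional.* Split $R_Q$ into the subgraph $R^+$ induced by the non-empty sets and the subgraph induced by the empty ones. A path crosses between them at most once, and the second has no winning path. By Lemmas 9 and 10, it remains to treat $R^+$.

The map $p\mapsto W_p$ makes $S$ a cover of $(R^+,W_Q)$. A cycle of $R^+$ has the same status as its projection to $R$, so this condition is multiplicative. Since $m$ is odd, it does not occur in $S$. The induction hypothesis applies.

By Lemma 12, whenever Eve can ensure $W_p$ from a vertex of an $R$-arena that has the type of $p$, she can do so positionally.

**Step 3: Eve ensures some $W_p$ somewhere.** We verify the hypothesis of Lemma 9. Let $G$ be non-empty and won everywhere. If it has a sink, we are done. Otherwise, fix a vertex, a strategy $\sigma$ winning from it, and a state of $A$ of the same type. Let $T$ be the set of finite paths from this vertex that are consistent with $\sigma$. Lift their labels to $A$ from the chosen state.

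For $t\in T$, let $A_t$ be the set of edges of $A$ used after $t$ by the lifts of extensions of $t$ in $T$. Choose $t$ with $A_t$ minimal. Then $A_{t'}=A_t$ for every extension $t'\in T$ of $t$. So some play consistent with $\sigma$ has a lift that takes exactly the edges of $A_t$ infinitely often. The play is winning, and hence $A_t$ forms an even component. Choose a maximal even component $S$ with $F(A_t)\subseteq F(S)$.

For each proper extension $t'\in T$ of $t$, the label $u$ of the part after $t$ lies in $F(S)$. Choose $t'$ with $|\operatorname{End}(u)|$ minimal, and take $p\in\operatorname{End}(u)$. Let $u'$ label any non-empty continuation of $t'$ in $T$. If $u'\notin F_p$, uniqueness of lifts gives $|\operatorname{End}(uu')|<|\operatorname{End}(u)|$, which is impossible.

So the continuation of $\sigma$ ensures $W_p$ from the last vertex of $t'$. By Step 2, a positional strategy does too. Since $W_p\subseteq W$, Lemma 9 completes the proof. ∎

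### 3.4 From tame languages to regular tail conditions

We now cut the residual graph of a tame language into pieces to which Proposition 14 applies. The first lemma reduces countably many regular constraints to one.

**Lemma 15.** *Let $(H,W)$ be an $\omega$-multiplicative tail condition with finitely many vertices. If the set $Z$ of losing paths is a countable union of $\omega$-regular languages, then $W$ is $\omega$-regular.*

*Proof.* Write $Z=\bigcup_nZ_n$ as an increasing union of $\omega$-regular languages. Replace $Z_n$ by the set of paths of $H$ that share a suffix with one of its members. This set is still $\omega$-regular and contained in $Z$. Let $\varphi_n$ recognise $Z_n$.

Suppose that $Z\ne Z_n$ for all $n$. For each $n$, some $Z_k\setminus Z_n$ is non-empty, and so contains an ultimately periodic path. Hence there is a losing cycle $v_n$ with $v_n^\omega\notin Z_n$.

By diagonal extraction, choose $n_0<n_1<\cdots$ such that all $v_{n_i}$ start at the same vertex and, for each $k$, the sequence $(\varphi_k(v_{n_i}))_i$ is eventually constant. The product $v_{n_0}v_{n_1}\cdots$ is losing, so it belongs to some $Z_k$, as do all its suffixes.

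Take $i$ such that $n_i\ge k$ and $\varphi_k(v_{n_j})=\varphi_k(v_{n_i})$ for all $j\ge i$. Then $v_{n_i}^\omega\in Z_k\subseteq Z_{n_i}$, a contradiction. So $Z$ is $\omega$-regular, and therefore so is $W$. ∎

Fix a tame language $L=D\cap\bigcap_nK_n$. Let $\mathcal K$ be the countable set of all residuals of the complements of the $K_n$. An infinite path of $R_L$ from $q$ is *regularly losing* if its word lies in some $K\in\mathcal K$ with $K\cap q=\emptyset$. Such a path is losing.

The next lemma removes $D$. It adapts the Hausdorff–Kuratowski analysis of $\Delta^0_2$ sets [10] to the residual graph.

**Lemma 16.** *The vertices of $R_L$ can be partitioned into sets, called layers, such that every infinite path eventually stays in one layer, and each layer $Y$ has one of these properties:*

- *(A) every infinite path inside $Y$ is losing;*
- *(B) every losing path inside $Y$ is regularly losing.*

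*Proof.* Let $X$ be a non-empty set of vertices. We find a non-empty $Y\subseteq X$ that satisfies (A) or (B) and has no edge to $X\setminus Y$.

Choose $q=L\cdot u$ in $X$, and let $\Lambda$ be the closed set of words of infinite paths from $q$ inside $X$. If $\Lambda$ is empty, let $Y$ be the set of vertices reachable from $q$ inside $X$. Then (A) holds vacuously.

Otherwise, note that $D\cdot u$ and its complement are countable unions of closed sets. By the Baire category theorem, one of these closed sets has non-empty interior in $\Lambda$. So there is $t\in C^*$ such that $\Lambda\cap tC^\omega$ is non-empty and is either disjoint from $D\cdot u$ or contained in it. Let $Y$ be the set of vertices reachable from $q\cdot t$ inside $X$.

Consider an infinite path inside $Y$, with word $w$. Its first vertex $q'$ is reached from $q\cdot t$ inside $X$ by some word $t'$, so $tt'w\in\Lambda$. In the disjoint case, $utt'w\notin D$ and the path is losing. This gives (A). In the contained case, if the path is losing, then $utt'w\notin K_n$ for some $n$. The language $(C^\omega\setminus K_n)\cdot utt'$ contains $w$ and is disjoint from $q'$. This gives (B).

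By transfinite induction, choose such a set $Y_\alpha$ among the vertices not yet used, until none remain. The index $\alpha$ never increases along an edge, so it stabilises on every infinite path. ∎

**Lemma 17.** *If the tame language $L$ satisfies (P1)–(P3), then $(R_L,W_L)$ is positional.*

*Proof.* We use the three consequences given by Lemma 13. By Lemma 10, it suffices to treat the subgraph induced by one layer $Y$. Lemma 9 handles case (A), so assume (B). All paths below are inside $Y$, and losing components are those of this subgraph.

*A losing path visits finitely many vertices.* Suppose that a losing path from $q$ visits infinitely many. Its word lies in some $K\in\mathcal K$ disjoint from $q$. The residuals are well-ordered, so they increase strictly along some infinite set of positions. Fact 5 at these positions gives $xv^\omega\in K$ with $q\cdot xv\supsetneq q\cdot x$. Reset-stability, applied to constant sequences, gives $v^\omega\in q\cdot x$. Thus $xv^\omega\in K\cap q$, a contradiction.

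*A losing path uses edges outside the losing components only finitely often.* Otherwise, by the previous point, infinitely many of these steps leave the same vertex. Apply Fact 5 to $K$ as above, cutting just before these steps. It gives a losing cycle that begins with one of these edges, which is impossible.

*A losing component has finitely many vertices.* Otherwise, fix a vertex $q$ and distinct vertices $q_0,q_1,\dots$ in it. Lemma 11 gives a losing cycle at $q$ through each $q_i$. By $\omega$-multiplicativity, the product of these cycles is losing. This contradicts the first point.

Now let $H$ be a losing component. For a vertex $q$ of $H$ and $K\in\mathcal K$ disjoint from $q$, the paths of $H$ from $q$ with word in $K$ form an $\omega$-regular language over the edges of $H$. By (B), the union of these countably many languages is the set of losing paths of $H$. Lemma 15 and Proposition 14 show that $(H,W_L)$ is positional. The second point and Lemma 10 finish the proof. ∎

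*Proof of Theorem 1.* Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 8. Assume (iii). By Lemmas 13 and 17, the residuals of $L$ satisfy the hypotheses of Lemma 12. Its conclusion for $q=L$ is (i). ∎

*Proof of Corollary 2.* Write $L=D\cap K$, with $D$ closed and $K$ $\omega$-regular. Necessity follows from Lemmas 8 and 13.

Conversely, the first local preference property and the chain condition make the residuals well-ordered. This gives (P1). The second property gives, for every residual $q$,
$$q\cdot v\supsetneq q\implies v^\omega\in q. \tag{‡}$$

For (P2), we check reset-stability. Suppose that $q_i\cdot v_i\supsetneq q_{i+1}$ for all $i$, but $v_0v_1\cdots\notin q_0$. This word lies in an $\omega$-regular language $K'$ disjoint from $q_0$, namely a set $tC^\omega$ or the complement of a residual of $K$. Choose infinitely many indices along which $q_i$ is non-decreasing. Fact 5 gives two of them, $i<j$, such that $xv^\omega\in K'$ for $x=v_0\cdots v_{i-1}$ and $v=v_i\cdots v_{j-1}$. By (†), $q_i\cdot v\supsetneq q_j\supseteq q_i$. By (‡), $v^\omega\in q_i\subseteq q_0\cdot x$, a contradiction.

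For (P3), suppose that $uv_0v_1\cdots\in L$. The residuals $q_n=L\cdot uv_0\cdots v_{n-1}$ are non-empty. If there is a first $n$ with $q_{n+1}\supsetneq q_n$, then (‡) gives $v_n^\omega\in q_n\subseteq q_0$, as required.

Otherwise, the sequence is non-increasing and stabilises at some $q\subseteq q_0$. Fact 5 gives $i<j$ beyond that point such that $xv^\omega\in K$, where $x=uv_0\cdots v_{i-1}$ and $v=v_i\cdots v_{j-1}$. Every $xv^n$ has the non-empty residual $q$, so it extends to a word of $D$. Since $D$ is closed, $xv^\omega\in L$. Repeated use of the third local preference property gives $k$ with $v_k^\omega\in q\subseteq q_0$.

As $L$ is tame, Theorem 1 applies. ∎

**Remark 18.** If a tame Eve-positional language has finitely many residuals, Lemma 15 applies to each whole layer satisfying (B), and the language is $\omega$-regular. The non-regular Eve-positional languages covered by Theorem 1 therefore have infinitely many residuals, as in Example 7.

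## 4 Languages that are not tame

### 4.1 Eve-only arenas

**Lemma 19.** *Suppose that the residuals of $L$ are well-ordered and reset-stable, and that $(R_L,W_L)$ is $\omega$-multiplicative. Suppose also that inserting losing cycles at distinct positions of a losing path of $R_L$ always gives a losing path. Then $L$ is Eve-positional over Eve-only arenas.*

*Proof.* Consider the arenas in which all vertices of Adam are sinks. The constructions in Lemmas 9 and 12 stay in this class, so both lemmas hold relative to it. It thus suffices to take a non-empty $R_L$-arena $G$ in this class that is won everywhere, and to win positionally from one vertex. We may assume that $G$ has no sink.

If some cycle of $G$ has a winning label, take a shortest one. It is simple, since otherwise one of its rotations would be a product of two shorter, hence losing, cycles. Eve can follow it positionally.

Otherwise, all cycles have losing labels. Take a winning play. By $\omega$-multiplicativity, it visits each vertex finitely often. Starting from its first vertex, repeatedly skip to the last visit of the current vertex and take the next edge. The result is an infinite path with no repeated vertex, from which the play is recovered by inserting cycles. By the insertion hypothesis, this path is winning. Eve can follow it positionally. ∎

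*Proof of Theorem 3.* Lemma 8 gives the necessity of (P1)–(P3). For (P4), take an infinite path labelled $u_0u_1\cdots$ and attach a loop $v_i$ at the end of each $u_i$. The positional plays from its first vertex are labelled $u_0u_1\cdots$ or $u_0\cdots u_iv_i^\omega$.

Conversely, Lemma 13 gives the first three hypotheses of Lemma 19. The last one holds for finitely many insertions because $W_L$ is a tail condition, and for infinitely many by (P4). ∎

### 4.2 Counterexamples

*Proof of Theorem 4.* **Parts (a) and (b).** Choose words $s\in\{ab,aba\}^\omega$ and $s'\in\{ba,bab\}^\omega$ that are not ultimately periodic. They exist because both sets are uncountable. Over $\{a,b\}$, let $L_1$ be the set of ultimately periodic words, and let $L_2$ be the set of words that share no suffix with $s$ or $s'$.

The language $L_1$ is a countable union of $\omega$-regular singletons. The complement of $L_2$ is countable, so $L_2$ is $\Pi^0_2$. Both languages are prefix-independent, which gives (P1) and (P2). Both contain every ultimately periodic word, which gives (P3) and (P4).

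Consider a finite arena in which Eve has one vertex and two moves. If she plays $a$, Adam returns to her vertex by a path labelled $b$ or $ba$. If she plays $b$, he returns by a path labelled $a$ or $ab$. By starting with $a$ and then always playing the letter opposite to the last one, Eve produces $(ab)^\omega$ and wins. Her two positional strategies let Adam produce $s$ and $s'$ respectively. Neither word is in $L_1$ or $L_2$.

**Part (c).** Let $s=0\,1\,0\,1^2\,0\,1^3\cdots$, and let $s^{(n)}$ be its suffix from position $n$. Let $K\subseteq\{a,b\}^\omega$ consist of the words with finitely many factors $aaa$ and $bbb$. Over $\{0,1\}\times\{a,b\}$, put
$$M_n=\{(x,y)\mid x<_{\rm lex}s^{(n)}\}\ \cup\ \{(x,y)\mid x=s^{(n)}\text{ and }y\in K\}.$$
The language $M_0$ has the required form. Reading a letter from $M_n$ leads to the full language, to $M_{n+1}$, or to $\emptyset$, according as its first component is smaller than, equal to, or greater than the first letter of $s^{(n)}$.

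Each $s^{(n)}$ starts with $1^k01^\ell0$ for a unique pair $(k,\ell)$, and this pair determines $n$. The lexicographic order of the suffixes is that of these pairs, so it is a well-order. Moreover, $s^{(m)}<_{\rm lex}s^{(n)}$ implies $M_m\subsetneq M_n$. Thus the residuals are well-ordered and the $M_n$ are distinct. The only losing cycles of the residual graph are at $\emptyset$. This gives $\omega$-multiplicativity and the insertion hypothesis of Lemma 19.

For reset-stability, suppose that $q_i\cdot v_i\supsetneq q_{i+1}$ for all $i$. By (†), no $q_i\cdot v_i\cdots v_j$ is empty. If some $q_0\cdot v_0\cdots v_j$ is full, we are done. Otherwise $q_0\cdot v_0=M_n$ for some $n$, and the first component of $v_1v_2\cdots$ is $s^{(n)}$. Then $q_1=M_m$ with $s^{(m)}<_{\rm lex}s^{(n)}$. Reading $v_1v_2\cdots$ from $q_1$ therefore leads to $\emptyset$, a contradiction. By Lemma 19 and Theorem 3, $M_0$ satisfies (P1)–(P4).

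Finally, take the arena with vertex set $\mathbb N$ and two edges from $n$ to $n+1$. Both have the letter of $s$ at position $n$ as their first component, and their second components are $a$ and $b$. Adam owns the even vertices and Eve the odd ones.

From $0$, Eve wins by always choosing the letter opposite to Adam's last one. A positional strategy fixes her letters in advance. Adam then copies her letter at position $4i+1$ into positions $4i$ and $4i+2$, for every $i$, and she loses. So $M_0$ is not Eve-positional. ∎
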